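# Dotsenko-Fateev Integrals for Random Matrices with a Pinned Charge: Examples and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Forrester and Zuk asked how a random-matrix model must be altered for its Dotsenko-Fateev integral to have an exponent $\beta$ other than the orthogonal value $-1/2$. We show that a factor $|\det H|^\nu$ in the Lorentzian orthogonal ensemble does this. For $|\nu|<1$, the mean diagonal S-matrix element is given at every matrix size by a triple integral with $\beta=-(1+\nu)/2$. This covers every $\beta$ for which their integral converges.

We then determine how far the construction extends. For the circular Jacobi ensemble with Dyson index $2\rho$ and real charge $\delta>-1/2$, we consider the generating function of the mean S-matrix, defined at general $\rho$ by its Jack series. One complex measure in finitely many variables represents it, for all matrix sizes, as an integral of the usual channel factors if and only if (i) $\rho=p/q$ in lowest terms and $|\delta|<1/q$, or (ii) $\delta$ is a non-zero remainder in the subtractive Euclidean algorithm for $1$ and $-\rho$. In these cases a Dotsenko-Fateev weight does so with the least possible number of variables. In all other cases with $\delta\ne0$, the norm of any representing measure grows at least as a power of the matrix size.

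## 1 Scattering with a Pinned Charge

### 1.1 Background

A chaotic cavity with time-reversal symmetry is commonly described by a random real symmetric $N\times N$ Hamiltonian $H$, open to $M$ channels. Let $G=\mathrm{diag}(g_1,\dots,g_N)$, with $g_c>0$ for $c\le M$ and $g_c=0$ otherwise. The S-matrix is the leading $M\times M$ block of

$$1-2i\,G^{1/2}(E-H+iG)^{-1}G^{1/2}. \tag{1.1}$$

For the Gaussian orthogonal ensemble, supersymmetry reduces its two-point averages to triple integrals in which each channel contributes one explicit factor [1].

Forrester and Zuk [2] related these to the integrals of Dotsenko and Fateev (DF) [3,4]. They studied

$$J(\alpha,\beta)=\int_1^\infty\! dt\int_0^1\! dt_1\int_0^1\! dt_2\;\frac{\prod_{j=1}^2 t_j^\alpha(1-t_j)^\beta}{t^{2\alpha}(t-1)^{2\beta}}\;\frac{|t_1-t_2|\,(t-t_1)}{(t-t_1)^2(t-t_2)^2}, \tag{1.2}$$

and showed by Aomoto's method [5] that $\frac14J(M/2,-1/2)=1/(M+1)$. This is the mean squared off-diagonal S-matrix element for ideal leads. The channels thus control $\alpha$, and it was left open what addition to the model would control $\beta$.

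Our answer is a charge pinned in the spectrum. Give $H$ the density

$$\text{const}\cdot|\det H|^{\nu}\,\det(1+H^2)^{-(N+1+\nu)/2},\qquad \nu>-1. \tag{1.3}$$

At $\nu=0$ this is the Lorentzian ensemble of Ref. [6]. We use it because the results are then exact at finite $N$. We do not prove a corresponding limit for the Gaussian weight. For $|\nu|<1$ and ideal leads $g_1=\dots=g_M=1$, we shall find

$$\langle S_{cc}(0)\rangle=\frac{\sin\pi\nu}{4\pi}\,J\Big(\frac M2+\nu,\,-\frac{1+\nu}2\Big). \tag{1.4}$$

The quantity computed in Ref. [2] is the slope of (1.4) at $\nu=0$. The exponent $\beta$ now ranges over $(-1,0)$, and no larger range is possible. Indeed, (1.2) diverges at $t_2=1$ if $\beta\le-1$, and at $t=t_2=1$ if $\beta\ge0$.

The Cayley transform $U=(1-iH)(1+iH)^{-1}$ turns (1.3) into the case $\rho=1/2$, $\delta=\nu/2$ of the circular Jacobi ensemble, whose eigenvalue density is proportional to

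$$\prod_{j=1}^N|1-e^{i\theta_j}|^{2\delta}\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^{2\rho},\qquad \rho>0,\quad \delta>-\tfrac12 . \tag{1.5}$$

Our main result determines all $(\rho,\delta)$ for which a formula of this kind exists. It is stated in Section 1.2.

The level density of (1.5) is known explicitly for $\rho=1/2,1,2$, and as a $2\rho$-fold integral for integer $\rho$ [7,8]. For all $\rho$ and $\delta>0$, its large-$N$ limit is an expectation over a diffusion [9]. Averages of ratios of characteristic polynomials have super-Jack expansions [10]. At $\delta=0$ and $\rho=p/q$, Ha [11] found a $(p+q)$-fold integral for the two-point function in the thermodynamic limit. Finite-$N$ supersymmetric formulas for the circular unitary ensemble are due to Zirnbauer [12], and the continuation of DF integrals with polynomial insertions is treated by Sussman [13].

The work closest to our classification is that of Borodin and Olshanski [14] on z-measures with a Jack parameter. Our expansion coefficients are, apart from simple factors, degenerations of those measures. Ref. [14] classifies the strictly positive ones, where rationality of $\rho$ already plays a role, and gives non-negative examples supported on hooks. Here we locate the exact boundary for our family, identify the measure as a DF weight, and exclude complex as well as positive measures beyond the boundary. The last question is modelled on Sokal's for Riesz distributions [15].

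### 1.2 Channel Integrals

Let $P_\mu,Q_\mu$ be the dual bases of Jack symmetric functions with parameter $1/\rho$, and let $p_r$ be the power sums. The box $(i,j)$ of a partition $\mu$ has *content* $j-1-\rho(i-1)$. Taking products over boxes, put

$$[x]_\mu=\prod(x+\text{content}),\quad h_\mu=\prod(\text{arm}+\rho\,\text{leg}+\rho),\quad h'_\mu=\prod(\text{arm}+\rho\,\text{leg}+1).$$

We write $[x]^*_\mu$ when the box $(1,1)$ is omitted, and $\ell(\mu)$ for the number of rows. From Chapter VI of Ref. [16] we use the Cauchy identity

$$\exp\Big(\rho\sum_{r\ge1}\frac{p_r(Z)\,p_r}{r}\Big)=\sum_\mu P_\mu(Z)\,Q_\mu, \tag{1.6}$$

and the fact that setting every $p_r=x/\rho$ gives $P_\mu=[x]_\mu/h_\mu$ and $Q_\mu=[x]_\mu/h'_\mu$. Differentiation at $x=0$ yields

$$-\log\det(1-X)=\sum_{\mu\ne\emptyset}\frac{[0]^*_\mu}{h'_\mu}P_\mu(X).$$

The circular form of Kadell's integral ([17]; Eq. (2.16) of Ref. [4]) states that, in the ensemble (1.5) and for $\ell(\mu)\le N$,

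$$\langle P_\mu(U)\rangle=P_\mu(1^N)\frac{[-\delta]_\mu}{[\gamma_N]_\mu},\qquad \gamma_N=1+\delta+(N-1)\rho .$$

For $Z=\mathrm{diag}(z_1,\dots,z_N)$ we therefore define the power series

$$F_N(Z)=\sum_{1\le\ell(\mu)\le N}A_\mu(\gamma_N)P_\mu(Z),\qquad A_\mu(\gamma)=\frac{[0]^*_\mu\,[-\delta]^*_\mu}{h'_\mu\,[\gamma]_\mu}. \tag{1.7}$$

For every $\rho$ and scalar $Z$ with $|z|<1$, the preceding formulas give

$$\langle\log\det(1-ZU)\rangle=\delta\,F_N(Z). \tag{1.8}$$

When $\rho=1/2$ or $1$, give $U$ Haar-distributed orthogonal or unitary eigenvectors. Averaging over them replaces $P_\mu(ZU)$ by $P_\mu(Z)P_\mu(U)/P_\mu(1^N)$ [16], so (1.8) holds for all diagonal $Z$ with $|z_c|<1$. At other couplings, (1.7) is the extension defined by the same rule.

Now take $m$ variables $u_j\in[0,1)$ and $n$ variables $s_i\in[0,\infty)$, not all zero. The channel factor is

$$\phi(z)=\prod_{i=1}^n\frac{1+zs_i}{1+s_i}\prod_{j=1}^m\Big(\frac{1-u_j}{1-zu_j}\Big)^{\rho}=\frac{\prod_i\big(1-(1-z)y_i\big)}{\prod_j\big(1+(1-z)x_j\big)^\rho}, \tag{1.9}$$

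where $x_j=u_j/(1-u_j)$ and $y_i=s_i/(1+s_i)$. For $\rho=1/2$ and $(m,n)=(2,1)$, this is the factor of Ref. [1] with $1-z$ in place of the transmission coefficient.

We say that a measure $\tau$ in these variables *represents* $F_N$, with *type* $(m,n)$, if $(1-\phi(0))\tau$ is a finite complex measure and

$$F_N(Z)=\int\Big[\prod_{c=1}^N\phi(z_c)-\phi(0)^N\Big]d\tau \tag{1.10}$$

as power series in $Z$. Its norm is $\|\tau\|=\int(1-\phi(0))\,d|\tau|$.

The answer depends on the arithmetic of $\rho$. Call $n-m\rho$ the *remainder* of the pair $(m,n)$. Start with $v_+=(0,1)$ and $v_-=(1,0)$, whose remainders are $1$ and $-\rho$. Repeatedly form $v_++v_-$ and use it to replace the vector whose remainder has the same sign, stopping if the remainder is zero. The two initial pairs and the successive sums form the *Euclidean list* of $\rho$.

Let $I$ be the closed interval with endpoints $0$ and $\delta$. From now on, $(m,n)$ is the first pair of the list whose remainder

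$$\kappa=n-m\rho$$

lies in $I$. For rational $\rho$ the remainders reach zero, and for irrational $\rho$ they approach zero from both sides. Hence $(m,n)$ exists unless $\rho$ is irrational and $\delta=0$.

Finally, the DF weight is

$$W_\alpha=\frac{\prod_j u_j^\beta(1-u_j)^\alpha}{\prod_i s_i^{\beta/\rho}(1+s_i)^{\alpha/\rho}}\;\frac{\prod_{j<j'}|u_j-u_{j'}|^{2\rho}\prod_{i<i'}|s_i-s_{i'}|^{2/\rho}}{\prod_{i,j}(u_j+s_i)^2}. \tag{1.11}$$

**Theorem.** *Let $\rho>0$ and $\delta>-1/2$.*

**(A)** *If $\kappa=0$ or $\kappa=\delta$, put $\beta=\rho-1-\delta+2\kappa$. Then $d\tau=K^{-1}W_{2\delta}\,du\,ds$ represents $F_N$ for every $N$, where $K>0$ is the constant (1.19).*

**(B)** *If some $F_N$ has a representation of type $(m',n')$ with $m'<N$, then the pair $(m,n)$ exists, and $m'\ge m$, $n'\ge n$.*

**(C)** *If $\kappa$ lies strictly between $0$ and $\delta$, there is $C=C(\rho,\delta)>0$ such that, for all large $N$, every representation of $F_N$ of any type satisfies*

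$$\|\tau\|\ge C\,N^{\kappa(\delta-\kappa)/\rho}. \tag{1.12}$$

Parts (B) and (C) concern integrals of the form (1.10) with independent $z_c$. They do not exclude contour integrals, or integrals with other integrands.

### 1.3 Dotsenko-Fateev Weights

We first show that the pair $(m,n)$ is minimal:

$$(m',n')\in\mathbb Z_{\ge0}^2\setminus\{(0,0)\},\quad n'-m'\rho\in I\quad\Longrightarrow\quad m'\ge m,\ \ n'\ge n. \tag{1.13}$$

If $(m,n)=(0,1)$, then $I\subset[0,\infty)$, which forces $n'\ge1$. The case $(1,0)$ is similar. Otherwise $(m,n)=v_++v_-$, and $I$ lies strictly between the remainders of $v_-$ and $v_+$. These vectors form a basis of $\mathbb Z^2$, so $(m',n')=jv_++kv_-$ with integers $j,k$, at least one of them positive. If the other were not positive, the remainder would lie outside $I$. Thus $j,k\ge1$, proving (1.13).

Next we turn (1.10) into a condition on moments. This step applies to any type. Write $w=(u_1,\dots,u_m,-s_1,\dots,-s_n)$, with charges $e_k=1$ for the first $m$ entries and $e_k=-1/\rho$ for the rest. Evaluate symmetric functions at $w$ by

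$$p_r(w)=\sum_k e_kw_k^r .$$

In particular, $p_1=\sum u_j+\rho^{-1}\sum s_i>0$. By (1.6),

$$\prod_{c=1}^N\phi(z_c)=\phi(0)^N\sum_\mu P_\mu(Z)\,Q_\mu(w). \tag{1.14}$$

The $Q_\mu(w)$ are the super-Jack polynomials of Ref. [18]. They equal $\sum_\sigma Q_{\mu/\sigma}(u)\tilde P_{\sigma'}(s)$, where $\tilde P$ has the reciprocal Jack parameter. Skew Jack polynomials have non-negative coefficients, and vanish when a column has more boxes than there are variables [16]. Consequently $Q_\mu(w)\ge0$, and $Q_\mu(w)=0$ whenever $\mu$ contains the box $(m+1,n+1)$.

For $|z_c|\le1$, the absolute values of the terms $\mu\neq\emptyset$ in (1.14) thus sum to at most $1-\phi(0)^N\le N(1-\phi(0))$. We may integrate term by term. A measure of finite norm therefore represents $F_N$ precisely when

$$\int\phi(0)^N\,Q_\mu(w)\,d\tau=A_\mu(\gamma_N)\qquad\text{for }1\le\ell(\mu)\le N. \tag{1.15}$$

For the rest of this chapter, assume the hypothesis of (A). Introduce

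$$a=m\rho-n,\qquad b=a+\beta+1-\rho,\qquad \gamma=\alpha+a+b+1-\rho .$$

Our choice of $\beta$ gives $a=-\kappa$ and $b=\kappa-\delta$, so $\{a,b\}=\{0,-\delta\}$. We claim that, for every integer $N\ge0$,

$$\int W_\alpha\,\min(1,p_1)\prod_i(1+s_i)^N\,du\,ds<\infty\qquad\text{if }\alpha>-1,\ \ \gamma>(N-1)\rho. \tag{1.16}$$

To see this, replace each pair difference or sum in (1.11) by the larger of its two variables, and replace $1+s_i$ by $\max(1,s_i)$. Up to a constant this gives a majorant. Apart from the factors $(1-u_j)^\alpha$, the majorant changes by a bounded factor as $u_j$ varies in $[1/2,1]$. Since $\alpha>-1$, those factors may be dropped.

Now fix the ordering of the variables and the number $1$. The integrand is then comparable to a monomial. Take the ratios of consecutive terms as coordinates. The integral converges if its scaling degree, including the measure, is positive for each group of smallest variables below $1$ and negative for each group of largest variables above $1$.

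For a group of $j$ small $u$-variables and $k$ small $s$-variables, the degree of the weight is

$$j(\beta+1)+k\Big(1-\frac\beta\rho\Big)+\rho j(j-1)+\frac{k(k-1)}\rho-2jk=\frac{(\kappa'+a)(\kappa'+b)}\rho=\frac{\kappa'(\kappa'-\delta)}\rho,$$

where $\kappa'$ is the remainder of $(m-j,n-k)$. For a proper non-empty group, (1.13) gives $\kappa'\notin I$, so the degree is positive. For the whole group it is zero, and the factor $\min(1,p_1)$ raises it to one. For $k\ge1$ large $s$-variables, the degree of the integrand is

$$-\frac k\rho\big[\gamma-(N-1)\rho+k-1\big]<0 .$$

This proves (1.16).

### 1.4 Aomoto's Recurrences

We extend the partial integrations of Refs. [2,5] to all moments. For $r\ge0$ let

$$X_r=\sum_k w_k^{r+1}(1-w_k)\frac{\partial}{\partial w_k},\qquad L_rf=W_\alpha^{-1}\,\mathrm{div}(W_\alpha fX_r).$$

In terms of the charges,

$$W_\alpha=\prod_k|w_k|^{\beta e_k}(1-w_k)^{\alpha e_k}\prod_{k<l}|w_k-w_l|^{2\rho e_ke_l}.$$

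Both charges satisfy $1-\rho e_k^2=(1-\rho)e_k$, and $\sum e_k=a/\rho$. Symmetrizing the pair terms therefore gives

$$L_rf=(B_r-B_{r+1}-\alpha p_{r+1})f+X_rf,\qquad X_rp_k=k(p_{k+r}-p_{k+r+1}), \tag{1.17}$$

where

$$B_0=\frac{ab}\rho,\qquad B_r=[a+b+r(1-\rho)]\,p_r+\rho\sum_{k=1}^{r-1}p_kp_{r-k}\quad(r\ge1).$$

Thus $L_r$ acts on polynomials in the indeterminates $p_1,p_2,\dots$, and depends on $m,n,\beta$ only through $a,b$. Note that $L_01=ab/\rho-\gamma p_1$.

Call $(r,f)$ *regular* if $r\ge1$ or $f(0)=0$. In that case $L_rf$ vanishes at the origin, and for all sufficiently large $\alpha$,

$$\int W_\alpha\,L_rf=0. \tag{1.18}$$

We must check that there is no boundary term. Let $D=\prod_kw_k(1-w_k)\prod_{k<l}(w_k-w_l)$, and use the cutoff

$$\chi_\varepsilon=\big(1-\chi(D^2/\varepsilon)\big)\,\chi(\varepsilon p_1),$$

where $\chi$ is smooth, compactly supported and equal to $1$ near zero. Then $\int W_\alpha\chi_\varepsilon L_rf=-\int W_\alpha fX_r\chi_\varepsilon$. As $\varepsilon\to0$, the function $fX_r\chi_\varepsilon$ tends to zero almost everywhere. It is bounded by a constant times $|f|\,(|X_rD/D|+|X_rp_1|)$. Now $X_rD/D$ is a polynomial, which vanishes at the origin when $r\ge1$. For regular $(r,f)$ the bound is therefore integrable by (1.16), and dominated convergence proves (1.18).

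The same argument applies to $r=0$ and $f=1-e^{-Rp_1}$. Since $ab=0$, it gives

$$\gamma\int W_\alpha\,p_1(1-e^{-Rp_1})=R\int W_\alpha\,(p_1-p_2)e^{-Rp_1}.$$

The measure $W_0\,du\,ds$ is invariant under dilations. Rescale $w\mapsto w/R$ on the right and let $R\to\infty$, using $W_\alpha\le W_0$. We obtain

$$\gamma\rho\int W_\alpha\,p_1=K,\qquad K=\rho\int_{u_j,s_i>0}W_0\,p_1e^{-p_1}\,du\,ds. \tag{1.19}$$

The estimate at the origin in Section 1.3 shows that $K$ is finite. It is positive and independent of $\alpha$.

To solve the recurrences, we compare with the Selberg weight, which is (1.11) with $n=0$. For that weight and large $\alpha,\beta$, Kadell's integral [17] gives the normalized average

$$\mathcal S(Q_\mu)=\frac{[a]_\mu[b]_\mu}{h'_\mu[\gamma]_\mu}.$$

Partial integration gives $\mathcal S(L_rf)=0$ for all $r$ and $f$. This identity is rational in $a,b,\alpha$. It holds for $a=\rho,2\rho,\dots$ on open sets of $(b,\alpha)$, and hence identically.

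For regular $(r,f)$ the constant term is absent. We can therefore divide by $ab$ and then set $\{a,b\}=\{0,-\delta\}$. The linear functional defined by $\mathcal A(Q_\mu)=A_\mu(\gamma)$ for $\mu\ne\emptyset$ thus satisfies $\mathcal A(L_rf)=0$.

Put $\mathcal E(f)=\int W_\alpha f-K\mathcal A(f)$ for polynomials without constant term and of degree at most $d$. Since $Q_{(1)}=\rho p_1$, Eq. (1.19) says that $\mathcal E(p_1)=0$. Every other monomial can be written as $p_{r+1}f$ with $(r,f)$ regular. By (1.17), $\alpha\,\mathcal E(p_{r+1}f)$ is then a linear combination of values of $\mathcal E$ on monomials of degree at most $d$, with coefficients independent of $\alpha$. For large $\alpha$, the largest modulus of these values must be zero. Hence

$$\int W_\alpha\,Q_\mu(w)\,du\,ds=K\,A_\mu(\gamma). \tag{1.20}$$

If $\ell(\mu)\le N$, Eq. (1.14) shows that $Q_\mu(w)$ has degree at most $N$ in each $s_i$. By (1.16), both sides of (1.20) are then analytic in the half-plane defined by $\mathrm{Re}\,\alpha>-1$ and $\mathrm{Re}\,\gamma>(N-1)\rho$. The identity holds throughout that half-plane.

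Take $\alpha=N\rho+2\delta$. Then $\gamma=\gamma_N$ and $W_\alpha=\phi(0)^NW_{2\delta}$, so (1.20) is the condition (1.15). The norm of $\tau$ is finite by (1.16) with $N=0$ and $\alpha=2\delta$. This proves (A).

The DF evaluation itself is needed only to make $K$ explicit. Its limiting form, from Section 2.1 of Ref. [2], states that, where the integral converges,

$$\int W_0e^{-p_1}=m!\,n!\,\rho^{\,n(n-1+\rho-\beta)/\rho}\prod_{l=1}^n\frac{\Gamma(l/\rho)\,\Gamma\big(1+\frac{l-1-\beta}{\rho}\big)}{\Gamma(1/\rho)}\prod_{j=1}^m\frac{\Gamma(j\rho-n)\,\Gamma(\beta+1-n+(j-1)\rho)}{\Gamma(\rho)}. \tag{1.21}$$

For $m\ge1$, perturb $(\rho,\beta)$ slightly so that $ab>0$. The other scaling degrees in Section 1.3 stay positive. By homogeneity, the integral defining $K$ equals $ab$ times (1.21), whose numerator at $j=m$ is $\Gamma(a)\Gamma(b)$. On removing the perturbation, we find that $K$ is the right side of (1.21) with this numerator replaced by $\Gamma(1-\delta)$. In the remaining case $(m,n)=(0,1)$, direct integration gives $K=\rho$.

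### 1.5 The Mean S-Matrix

Let $\rho=1/2$ and $\delta=\nu/2$ with $|\nu|<1$. Then $(m,n)=(2,1)$, $\kappa=0$ and $\beta=-(1+\nu)/2$. The duplication and reflection formulas give

$$K=\frac{2^{-1-\nu}}\pi\,\Gamma\Big(1-\frac\nu2\Big)\Gamma(2+\nu)\,\Gamma\Big(-\frac12\Big)\Gamma\Big(-\frac{1+\nu}2\Big)=\frac{2\pi\nu}{\sin\pi\nu}.$$

In the variables of (1.9), the measure $K\,d\tau$ becomes

$$d\sigma_\nu=\frac{|x_1-x_2|\;[y(1-y)]^{1+\nu}}{\prod_{j=1}^2[x_j(1+x_j)]^{(1+\nu)/2}\,(x_j+y)^2}\;dx_1\,dx_2\,dy .$$

At $\nu=0$ this is the measure of Ref. [1].

First take $\mathrm{Im}\,E>0$, and put $Y=G-iE$ and $Z=(1-Y)(1+Y)^{-1}$. Then all $|z_d|<1$, and

$$Y+iH=(1+Y)(1-ZU)(1+U)^{-1},\qquad S_{cc}=1-2g_c\frac{\partial}{\partial Y_c}\log\det(Y+iH).$$

Equations (1.8) and (1.10) now give, for $c\le M$,

$$\langle S_{cc}(E)\rangle=1-\frac{2g_c}{1+Y_c}+\frac{g_c\sin\pi\nu}{\pi(1+Y_c)^2}\int\phi'(z_c)\prod_{d\ne c}\phi(z_d)\;d\sigma_\nu . \tag{1.22}$$

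This extends to real $E$ by dominated convergence. We have $|S_{cc}|\le1$ and $|\phi(z_d)|\le1$. Also $z_c$ stays inside the unit disc, so Cauchy's estimate bounds $|\phi'(z_c)|$ by a constant times $1-\phi(0)$. The same bounds permit the limit $N\to\infty$ with $E=\omega/N$ and the open channels fixed. The closed channels then combine into the familiar factor $e^{i\omega(x_1+x_2+2y)}$.

For ideal leads at $E=0$, we have $z_d=0$ for $d\le M$ and $z_d=1$ otherwise. The integral in (1.22) is then $\int W_{M/2+\nu}\,[s+\frac12(u_1+u_2)]$. Setting $t=1+s$ and $t_j=1-u_j$ proves (1.4). Moreover, (1.19) gives

$$J\Big(\frac M2+\nu,\,-\frac{1+\nu}2\Big)=\frac{\pi\nu}{\sin\pi\nu}\cdot\frac4{M+1+\nu},$$

which reduces to the value in Ref. [2] as $\nu\to0$.

## 2 The Circular Jacobi Ensemble

We return to general coupling. After recording what (A) says about the eigenvalues, we prove the two lower bounds and list the charges that survive them.

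### 2.1 Level Density and Ha's Integral

Assume the hypothesis of (A). The level density of (1.5) is even in $\theta$ and continuous away from $\theta=0$. By (1.8), its Poisson integral is

$$\frac N{2\pi}-\frac\delta\pi\,\mathrm{Re}\;z\frac{d}{dz}F_N(z,\dots,z).$$

Along a radius ending at a point other than $1$, we have $|\phi|\le1$, while $|\phi'|$ is bounded by a constant times $\min(1,p_1)$. We may therefore pass to the boundary. For every $N$, the density is the $(m+n)$-fold integral

$$\frac N{2\pi}-\frac{N\delta}\pi\,\mathrm{Re}\int z\,\phi'(z)\,\phi(z)^{N-1}\,d\tau,\qquad z=e^{i\theta}\ne1. \tag{2.1}$$

At $\delta=0$ we obtain the two-point function instead. Expanding $\log|\det(1-U)|^2$ in a Fourier series and using rotation invariance gives

$$\frac{\partial}{\partial\delta}\langle\mathrm{tr}\,U^k\rangle\Big|_{\delta=0}=-\frac1k\langle|\mathrm{tr}\,U^k|^2\rangle .$$

Hence, for $\rho=p/q$ in lowest terms, $\delta=0$ and $|z|<1$,

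$$\sum_{k\ge1}\frac{\langle|\mathrm{tr}\,U^k|^2\rangle}{k^2}\,z^k=\int\big[\phi(z)^N-\phi(0)^N\big]\,d\tau . \tag{2.2}$$

Here $(m,n)=(q,p)$. In the variables of (1.9), the one-body factors of $\tau$ are $[x_j(1+x_j)]^{\rho-1}$ and $[y_i(1-y_i)]^{1/\rho-1}$. This is Ha's measure [11], up to a rescaling of the $x_j$. Thus his measure, found in the thermodynamic limit, gives the static two-point function exactly at every finite $N$.

### 2.2 The Number of Variables

Suppose that $F_N$ has a representation of type $(m',n')$ with $m'<N$. Let $\mu$ be the rectangle with $m'+1$ rows and $n'+1$ columns. Then $Q_\mu(w)$ vanishes identically, so (1.15) gives $A_\mu(\gamma_N)=0$. Some box $(i,j)\ne(1,1)$ of the rectangle therefore has content $0$ or $\delta$.

This is impossible when $\rho$ is irrational and $\delta=0$, so the pair $(m,n)$ exists. The content of the box is the remainder of $(i-1,j-1)$. By (1.13), $m\le i-1\le m'$ and $n\le j-1\le n'$. This proves (B).

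The argument reverses the selection rule that Ha used to obtain his $p+q$ variables. It shows that no representation valid for all $N$ can use fewer.

### 2.3 Growth of the Norm

Suppose now that $\kappa$ lies strictly between $0$ and $\delta$. The coefficients $A_\mu$ then take both signs, which already excludes a positive measure for large $N$. To treat complex measures, we estimate the size of the coefficients.

For any type and any $w$, Eq. (1.14) shows that the numbers $\phi(0)^NP_\mu(1^N)Q_\mu(w)$ form a probability distribution on partitions. The generating function of $|\mu|$ is $\phi(z)^N$, so its mean is $N\phi'(1)$.

If $\phi(0)\ge1/2$, then $1-u_j\ge2^{-1/\rho}$ for every $j$, and

$$\phi'(1)=\sum_i\frac{s_i}{1+s_i}+\rho\sum_j\frac{u_j}{1-u_j}\le2^{1/\rho}\log\frac1{\phi(0)}\le2^{1+1/\rho}\,(1-\phi(0)).$$

For $0<\varepsilon\le1$, Markov's inequality bounds the probability of $|\mu|\ge\varepsilon N$ by $2^{1+1/\rho}\varepsilon^{-1}(1-\phi(0))$. The same bound is trivial when $\phi(0)<1/2$. Integrating against $|\tau|$ and using (1.15), we get

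$$\sum_{|\mu|\ge\varepsilon N,\ \ell(\mu)\le N}P_\mu(1^N)\,|A_\mu(\gamma_N)|\le\frac{2^{1+1/\rho}}\varepsilon\,\|\tau\|. \tag{2.3}$$

The constant does not depend on the type. The summand is

$$\frac{\big|[0]^*_\mu[-\delta]^*_\mu\big|}{h_\mu h'_\mu}\cdot\frac{[N\rho]_\mu}{[N\rho+1-\rho+\delta]_\mu}. \tag{2.4}$$

Take $\varepsilon=1/(4m+4n)$. We keep only those $\mu$ made from a rectangle with $m$ rows and $n$ columns, by extending row $i$ with $\xi_i$ boxes and column $j$ with $\eta_j$ boxes, where

$$2(m-i)+1\le\frac{\xi_i}{\varepsilon N}\le2(m-i)+2,\qquad 2(n-j)+1\le\frac{\eta_j}{\varepsilon N}\le2(n-j)+2 .$$

All extensions lie between $\varepsilon N$ and $N/2$, and those of the same kind differ by at least $\varepsilon N$. For large $N$, these partitions all occur in (2.3), and their number is $\asymp N^{m+n}$. Here $\asymp$ denotes two-sided bounds with constants depending only on $\rho$ and $\delta$.

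The second factor of (2.4) is $\asymp1$, since it is a product of $O(N)$ ratios, each equal to $1+O(1/N)$. By (1.13), no box in the first $m$ rows or first $n$ columns, apart from $(1,1)$, has content $0$ or $\delta$. The first factor of (2.4) is therefore non-zero. We divide its boxes into three groups.

*The rectangle.* Its $mn$ boxes have fixed contents and hook lengths $\asymp N$. They contribute $\asymp N^{-2mn}$.

*The row extensions.* Their hooks are those of the partition $\xi$. Put $\xi_{m+1}=0$, and group the boxes of row $i$ by leg length. For $x=1$ or $x=\rho$, the product of $\text{arm}+\rho\,\text{leg}+x$ along that row is

$$\prod_{k=i}^m\frac{\Gamma(\xi_i-\xi_{k+1}+\rho(k-i)+x)}{\Gamma(\xi_i-\xi_k+\rho(k-i)+x)}\asymp\frac{\Gamma(\xi_i+\rho(m-i)+x)}{N^{\rho(m-i)}}\asymp\Gamma(\xi_i)\,N^x .$$

The numerator of (2.4) receives from the same row a factor $\asymp\Gamma(\xi_i)^2N^{2n-2\rho(i-1)-\delta}$. Dividing and multiplying over $i$, we find a total contribution

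$$\asymp N^{m(2n-\rho m-\delta-1)}.$$

*The column extensions.* The factor attached to a box is unchanged by transposition combined with $(\rho,\delta)\mapsto(1/\rho,-\delta/\rho)$. The columns therefore contribute

$$\asymp N^{n(2m-n/\rho+\delta/\rho-1)}.$$

Multiplying the three contributions by the number of partitions gives the exponent

$$2mn-\rho m^2-\frac{n^2}\rho+\frac{\delta(n-m\rho)}\rho=\frac{\kappa(\delta-\kappa)}\rho>0 .$$

Together with (2.3), this proves (C).

### 2.4 The Admissible Charges

By (A), (B) and (C), a single measure of finite type represents every $F_N$ exactly when $(m,n)$ exists and $\kappa$ is an endpoint of $I$. It remains to read off these cases from the Euclidean list.

Remainders of a given sign decrease strictly in modulus. Hence $\kappa=\delta\ne0$ exactly when $\delta$ is a non-zero remainder of the list. A zero remainder occurs only for $\rho=p/q$, at the pair $(q,p)$. The two vectors summed at that step have opposite remainders, and these generate $\mathbb Z+\rho\mathbb Z=q^{-1}\mathbb Z$. They are therefore $\pm1/q$, and $\kappa=0$ exactly when $|\delta|<1/q$.

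For $\rho>0$ and $\delta>-1/2$, we conclude that *a representation valid for all $N$ exists if and only if*

$$\rho=\frac pq\ \text{ in lowest terms and }\ |\delta|<\frac1q,\qquad\text{or}\qquad \delta\ \text{ is a non-zero remainder of the Euclidean list of }\rho .$$

For example, at $\rho=(\sqrt5-1)/2$ the admissible charges are $\delta=(-\rho)^k$ for $k=0,2,3,\dots$. Each has the exact density (2.1). They accumulate at $\delta=0$, where no finite number of variables suffices.

For the orthogonal model (1.3), the remainders are $1,-\frac12,\frac12,0$, and the result is as follows.

| Charge | Representations of $F_N$ |
|---|---|
| $-1<\nu<1$ | Triple integral for all $N$, with $\beta=-(1+\nu)/2$ |
| $\nu=1$ | Double integral for all $N$ |
| $1<\nu<2$ | Norm at least $CN^{(\nu-1)/2}$ for large $N$ |
| $\nu=2$ | Single integral for all $N$ |
| $\nu>2$ | Norm at least $CN^{\nu-2}$ for large $N$ |

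Thus, for $\nu>1$ and $\nu\ne2$, the divergence of the triple integral cannot be repaired by any other $N$-independent measure in (1.10), in any finite number of variables.
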